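# Tracking communities in multi-layer block models by cycles of debiased squares: a sharp low-degree threshold under long memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** When memberships drift across the layers of a network, debiased spectral methods are applied inside a window in which few nodes move. We show that layers far outside this window can decide whether community detection is computationally easy. We study a symmetric $K$-block model with $n$ nodes and $T\le n^{1/11}$ layers. Each layer has signal-to-noise ratio $\gamma\le1$ and is assortative or dis-assortative. The layer types are unknown and the other parameters are known. Nodes move independently, at a rate of $O(1/W)$ per layer, with an otherwise arbitrary autocorrelation matrix $R$. Let $\kappa$ be the largest eigenvalue of the entrywise square of $R$. A polynomial-time method, cycles of debiased squares (CoDS), recovers the communities of every layer consistently if $\gamma W\to\infty$ and $\gamma^2\kappa\ge1+\delta$. Under long-memory and time-homogeneity conditions, the constant 1 is sharp for low-degree polynomials: if $\gamma^2\kappa\le1-\delta$, polynomials of degree $n^{c}$ have vanishing correlation with the truth. For renewal dynamics with autocorrelation decaying as $t^{-\alpha}$, the critical exponent is $\alpha=1/2$. Below it, a record whose length is a sufficiently large power of $W$ closes the statistical–computational gap. At or above it, the low-degree gap persists throughout our range of $T$.

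## 1. Introduction

Many social, biological and economic networks are observed repeatedly on the same nodes. Each snapshot forms a layer. A single layer is often too sparse to reveal any community, so layers must be pooled. Adding their adjacency matrices can destroy the signal, because assortative and dis-assortative layers cancel.

Lei and Lin (2023) avoided this cancellation with the debiased sum of squared adjacency matrices $S=\sum_l(A_l^2-D_l)$, where $D_l$ is the degree matrix of layer $l$. Qing (2024) clustered a regularized Laplacian of $S$. With fixed memberships and edge density $\rho$, these methods need $n\rho\sqrt T$ to be large, although $n\rho T\to\infty$ suffices statistically. Lei, Zhang and Zhu (2024) gave low-degree evidence that this gap is computational.

Qing (2024, Conclusion) asked what this approach can do when memberships vary over time. Lin and Lei (2024) smooth the debiased squares over a bandwidth within which few nodes move. If nodes move once in about $W$ layers, this replaces $T$ by at most $O(W)$. A window of that length gives expected row sums of order $(n\rho)^2W$. Hence almost every row of its debiased sum is zero when $n\rho\sqrt W\to0$. Table 1 lists the closest work.

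**Table 1.** Related results. The quantities $\gamma$ and $\kappa$ are defined in Section 2.

| References | Memberships | Layer types | Result |
|---|---|---|---|
| Lei and Lin (2023), Qing (2024) | Fixed | Unknown | Consistency for $n\rho\sqrt T\gg\sqrt{\log(n+T)}$ |
| Lei, Zhang and Zhu (2024) | Fixed | Unknown | Low-degree testing bound, matching up to logarithms |
| Lin and Lei (2024) | Time-varying | Unknown | Consistency of locally smoothed debiased squares |
| Ghasemian et al. (2016) | Markov | Known | Cavity prediction $\gamma\kappa=1$ for weak recovery |
| Gong, Huang and Li (2026) | Noisy copies of one labeling | Known | Sharp threshold for a fixed number of layers |
| This work | General label-symmetric dynamics | Unknown | Tracking above $\gamma^2\kappa=1$, low-degree sharp under long memory |

This leaves a basic question. Is the window barrier $n\rho\sqrt W\asymp1$ the true limit of efficient methods? Distant layers say little about a node's present community, so one might expect so. But the obstacle is the unknown layer types, and faint long-range correlations can be enough to identify them.

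Our contributions are as follows. All of them concern the symmetric model of Definition 1, with $\gamma\le1$ and $T\le n^{1/11}$.

1. We propose CoDS. Given the model parameters other than the layer types, it tracks the communities of all layers in polynomial time when $\gamma W\to\infty$ and $\gamma^2\kappa\ge1+\delta$. The dynamics need not be Markov or stationary.
2. We prove a low-degree lower bound directly for recovery. Under long-memory and time-homogeneity conditions, it matches CoDS including the constant.
3. For heavy-tailed sojourn times, we obtain the phase diagram. For $\alpha<1/2$, CoDS beats the window barrier by a polynomial factor, and it reaches the statistical limit on long records. For $\alpha\ge1/2$, the exponent of the window barrier is optimal for low-degree polynomials.

Several tools are borrowed. Self-avoiding counts with color coding come from Alon, Yuster and Zwick (1995) and Hopkins and Steurer (2017). Our window step combines the relaxation of Frieze and Jerrum (1997), the argument of Guédon and Vershynin (2016), and the K-means analysis of Lei and Rinaldo (2015). Propagation from one solved window resembles spatial coupling (Kudekar, Richardson and Urbanke, 2011). The lower bound uses the framework of Schramm and Wein (2022) and adapts the dual certificate of Sohn and Wein (2025). Its new step is to control the diagrams that arise when edges share an unknown layer type.

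We write $[m]=\{1,\dots,m\}$, $\langle M,X\rangle=\sum_{i,j}M(i,j)X(i,j)$, and $\|M\|_1=\sum_{i,j}|M(i,j)|$. Limits are taken as $n\to\infty$. The constants $C,c>0$ depend only on parameters declared fixed.

## 2. Drifting multi-layer stochastic block model

**Definition 1 (DMLSBM).** Fix $K\ge2$ and $0<\lambda<1/(K-1)$. Node $i\in[n]$ has a label path $(\ell_1(i),\dots,\ell_T(i))\in[K]^T$. These paths are i.i.d., and their law is invariant under permutations of the $K$ labels. Set
$$\Sigma_l(i,j)=K\,\mathbb 1\{\ell_l(i)=\ell_l(j)\}-1 .$$
Layer $l$ has an unknown type $\epsilon_l\in\{\pm1\}$. Given the labels and types, independently for $i<j$ and $l\in[T]$,
$$A_l(i,j)=A_l(j,i)\sim\mathrm{Bernoulli}\big(\rho(1+\lambda\epsilon_l\Sigma_l(i,j))\big),$$
and $A_l(i,i)=0$.

With constant paths, $K=2$ and $\lambda=1/2$, these are the layers studied by Lei, Zhang and Zhu (2024).

The signal-to-noise ratio of one layer is $\gamma=n\rho\lambda^2$. The dynamics enter through
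$$R(s,t)=\frac{K\,\mathbb P(\ell_s(i)=\ell_t(i))-1}{K-1},\qquad G(s,t)=R(s,t)^2,$$
$$\kappa=\lambda_{\max}(G),\qquad \chi=\max_s\sum_tG(s,t)^2 .$$
By Lemma 4 in Appendix B, $R$ is a correlation matrix. Thus $G$ is positive semidefinite, entrywise nonnegative and has unit diagonal, and $1\le\chi\le\kappa\le T$. Powers $G^j$ are always matrix powers.

For estimated labels $\hat\ell$, define the error
$$\hat f=\max_{t\in[T]}\ \min_{p}\ \frac1n\,\#\{i:\hat\ell_t(i)\ne p(\ell_t(i))\},$$
where $p$ ranges over permutations of $[K]$. A method *tracks* the communities if $\hat f\to0$ in probability for every sequence of layer types.

### 2.1. The CoDS algorithm

Set $\bar A_l(i,j)=\lambda(A_l(i,j)-\rho)$ for $i\ne j$, with zero diagonal. The debiased square of a layer counts its *wedges*, the paths of two edges. The mean of a wedge does not depend on the type of its layer. We therefore join many wedges into a cycle and close it with a single edge from layer $t$. Only $\epsilon_t$ survives in the mean.

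Let $N=2k+1$. A *$t$-cycle* $c$ consists of distinct nodes $v_0,\dots,v_{2k}$ and layers $l_1,\dots,l_k$, which may repeat. Put
$$\bar A^c=\bar A_t(v_{2k},v_0)\prod_{j=1}^k\bar A_{l_j}(v_{2j-2},v_{2j-1})\,\bar A_{l_j}(v_{2j-1},v_{2j}),$$
$$R(c)=R(t,l_1)R(l_1,l_2)\cdots R(l_k,t).$$
Equivalently, $R(c)$ has one factor for each node, namely $R$ evaluated at the layers of that node's two edges.

To make the sum over cycles computable, draw $Q=\lceil N^N/N!\rceil$ independent uniform colorings $[n]\to[N]$. Let $\omega(c)$ be the number of colorings that give the nodes of $c$ distinct colors, divided by $QN!/N^N$. Then $\mathbb E\omega(c)=1$ and $\mathbb E\omega(c)^2\le2$. Define
$$F_t=\sum_{t\text{-cycles }c}\omega(c)R(c)\bar A^c .$$

**Lemma 1.** For every sequence of types,
$$\mathbb EF_t=\epsilon_t\,(K-1)\,\frac{n(n-1)\cdots(n-N+1)}{n^N}\,\gamma^N\,G^{k+1}(t,t).$$

Once the types are known on a short window, its layers can be added without cancellation. A *window* is a set of $h$ consecutive layers. For a window $J$ and signs $\tau$, let
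$$M(J,\tau)=\sum_{l\in J}\tau_l\bar A_l,\qquad \mathcal X=\{X\succeq0:\ X(i,i)=K-1,\ X(i,j)\ge-1\}.$$
Every $\Sigma_t$ belongs to $\mathcal X$.

**Algorithm 1: CoDS**

*Require:* $\{A_l\}$, $K,\rho,\lambda,R$, the turnover time $W$ of Assumption 2 below, and a margin $\delta>0$.

*Ensure:* estimated types $\hat\epsilon$ and labels $\hat\ell$.

1. Set $k=\lceil\log n/\log(1+\delta)\rceil$ and $h=\lceil W^{2/3}\gamma^{-1/3}\rceil$. Let $t_*$ maximize $G^{k-1}(t,t)$, and choose a window $J_0\ni t_*$.
2. For $t\in J_0$, set $\hat\epsilon_t=\operatorname{sign}F_t$.
3. Slide a window $J$ from $J_0$ to both ends of the record, one layer at a time. At each position, use a deterministic solver to find $X_J\in\mathcal X$ maximizing $\langle M(J,\hat\epsilon),X\rangle$ to within 1. For the next layer $t$, set $\hat\epsilon_t=\operatorname{sign}\langle\bar A_t,X_J\rangle$.
4. For each $t$, choose a window $J\ni t$ and obtain $\hat\ell_t$ by 2-approximate K-means on the rows of $X_J$.

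For each coloring, Step 2 is a dynamic program. Its state is the starting node, the current node, the current layer and the set of used colors. Step 2 thus takes $(2e)^N\mathrm{poly}(n,T)=n^{O(1)}$ operations, with an exponent depending on $\delta$. Step 3 is semidefinite programming. Step 4 can be done by trying all choices of $K$ rows as centers.

### 2.2. Consistency of CoDS in DMLSBM

**Assumption 1.** $\gamma\le1$ and $T\le n^{1/11}$.

**Assumption 2.** For some $W\in[1,T]$ and a fixed $c_1$, we have $\mathbb P(\ell_t(i)\ne\ell_{t+1}(i))\le c_1/W$ for all $t<T$.

The condition $\gamma\le1$ says that no single layer exceeds the Kesten–Stigum bound. Write
$$\Lambda=\gamma^2\kappa,\qquad \eta=(\gamma W)^{-1/3}.$$
The analysis has two components. The first controls the cycle statistic.

**Lemma 2.** Suppose that Assumption 1 holds and $\Lambda\ge1+\delta$ for a fixed $\delta>0$. Then, for large $n$, every $t$ and every sequence of types,
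$$\operatorname{Var}F_t\le CN^3T^{9/2}\Lambda^N/n .$$

The second controls the windows.

**Lemma 3.** Suppose that Assumptions 1 and 2 hold and $\gamma W\to\infty$. With probability $1-o(1)$, the following holds simultaneously for all windows $J$, signs $\tau$ and $X\in\mathcal X$. If
$$\langle M(J,\tau),X\rangle\ge\max_{X'\in\mathcal X}\langle M(J,\epsilon),X'\rangle-1,$$
then $\|X-\Sigma_t\|_1\le C\eta n^2$ for every $t$ in or adjacent to $J$. Moreover, 2-approximate K-means on the rows of $X$ recovers $\ell_t$ with at most $C\eta n$ errors.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold, $\gamma W\to\infty$, and $\gamma^2\kappa\ge1+\delta$ for a fixed $\delta>0$. Then CoDS runs in polynomial time. For every sequence of types, with probability $1-o(1)$, it recovers all $T$ types exactly and
$$\hat f_{\mathrm{CoDS}}\le C(\gamma W)^{-1/3}.$$

The condition on $\kappa$ is needed only for computation.

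**Proposition 1.** Under Assumptions 1 and 2, if $\gamma W\to\infty$, then exhaustive search attains the same bound on $\hat f$ in time $2^h\mathrm{poly}(n)$, whatever the value of $\kappa$.

**Remark 1.** The condition $\gamma W\to\infty$ must hold at all times, whereas $\kappa$ can be made large by any part of the record. If memberships are frozen during some $m$ consecutive layers, then $\kappa\ge m$. Under the other conditions of Theorem 1, one quiet period with $\gamma^2m\ge1+\delta$ therefore makes the entire record tractable.

## 3. Computational limits in DMLSBM

In this section the types are i.i.d. uniform signs, independent of the labels. We ask whether a polynomial can tell if two given nodes share a community in layer $t$. Define
$$\mathrm{Corr}_D(t)=\sup_{\deg f\le D}\frac{\mathbb E[f(A)\,\Sigma_t(1,2)]}{\sqrt{\mathbb Ef(A)^2\ \mathbb E\Sigma_t(1,2)^2}} .$$
The polynomial $f$ may use all $T$ layers and may depend on the law of the model.

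We call the problem *low-degree hard* if $\max_t\mathrm{Corr}_{n^c}(t)\to0$ for some $c>0$. This is an unconditional statement about polynomials. For general algorithms it is standard evidence of hardness, but not a proof.

**Assumption 3.** For some $\bar\kappa$ and a fixed $L\ge1$, every row sum of $G^j$ is at most $L\bar\kappa^j$, for all $j\ge1$.

This always holds with $L=1$ and $\bar\kappa$ equal to the largest row sum of $G$. It holds with $\bar\kappa=\kappa$ if a leading eigenvector of $G$ has positive entries of comparable size. In every case $\bar\kappa\ge\kappa$.

**Theorem 2.** Suppose that Assumptions 1 and 3 hold and $\gamma^2\bar\kappa\le1-\delta$ for a fixed $\delta>0$. If $D\ge1$ and $D^{90}\gamma^2\chi\to0$, then for large $n$
$$\max_t\mathrm{Corr}_D(t)^2\le T^6/n .$$

The quantity $\kappa$ accumulates $R^2$, whereas $\chi$ accumulates $R^4$. When $\kappa$ comes from many weak correlations, $\chi$ is much smaller than $\kappa$. This is what we mean by *long memory*, and in this case the two theorems meet.

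**Corollary 1.** Suppose that Assumptions 1–3 hold with $\bar\kappa=(1+o(1))\kappa$, that $\gamma W\to\infty$, and that $\chi\le n^{-c}\kappa$ for a fixed $c>0$. For every fixed $\delta>0$:

- if $\gamma^2\kappa\ge1+\delta$, CoDS tracks the communities in polynomial time;
- if $\gamma^2\kappa\le1-\delta$, the problem is low-degree hard, although exhaustive search tracks the communities.

The transition is therefore abrupt. Just above the threshold, almost all labels are found. Just below it, low-degree polynomials have no asymptotic correlation with them.

## 4. Multi-layer networks with long memory

Let each node redraw its label uniformly at the points of a stationary renewal process with
$$\mathbb P(\text{sojourn time}>x)=(1+x/W)^{-1-\alpha},$$
where $\alpha>0$ is fixed. Layer $t$ uses the labels at time $t$. Then $R(s,t)$ is the probability of no renewal between $s$ and $t$, so
$$R(s,t)=(1+|s-t|/W)^{-\alpha}.$$

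**Corollary 2.** In this model, let $\gamma\le1$, $W=n^b$ and $T=\lfloor W^a\rfloor$, with fixed $b>0$ and $a>1$ satisfying $ab\le1/11$. Fix $\delta>0$.

(a) Without limits on computation, tracking is possible if and only if $\gamma W\to\infty$.

(b) Let $\alpha\ge1/2$. CoDS tracks the communities if $\gamma\ge CW^{-1/2}$. The problem is low-degree hard if $\gamma\le W^{-1/2-\delta}$.

(c) Let $\alpha<1/2$ and $a<1+\frac1{1-2\alpha}$. Then $\kappa\asymp W^{2\alpha}T^{1-2\alpha}$. CoDS tracks the communities if $\gamma^2\kappa\ge1+\delta$. The problem is low-degree hard if $\gamma^2\kappa\le1-\delta$.

(d) Let $\alpha<1/2$ and $a\ge1+\frac1{1-2\alpha}$. Then CoDS tracks the communities whenever any estimator can.

For example, take $\alpha=1/4$. The window barrier is $\gamma\asymp W^{-1/2}$. A record of length $W^2$ lowers the threshold to order $W^{-3/4}$. A record of length $W^3$ lowers it to the statistical limit $W^{-1}$.

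The threshold is fully explicit in the mover–stayer model of Blumen, Kogan and McCarthy (1955). Each node starts with a uniform label. With probability $\pi$ it keeps this label forever, and otherwise it redraws its label at Poisson rate $1/W$. The identities of the stayers are not observed.

**Corollary 3.** In this model, suppose that Assumption 1 holds, $\gamma W\to\infty$, $\pi\le n^{-c}$ and $W\le n^{-c}\pi^2T$ for a fixed $c>0$. Then the conclusion of Corollary 1 holds with the threshold
$$n\rho\lambda^2\,\pi\sqrt T=1 .$$

## 5. Conclusion

### 5.1. Key findings

In the model studied here, a slow enough rate of movement makes tracking statistically possible, and long memory can make it efficient. Debiased squares matter even when they are too sparse to cluster any window, because across the whole record they reveal the layer types. Under the conditions of Corollary 1, they achieve the exact low-degree threshold.

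### 5.2. Limitations and future works

We treat symmetric layers of equal strength, and CoDS is given $R$ and the other parameters. General connectivity matrices, degree correction and adaptation to an unknown $R$ remain open. The exponents $1/11$ and $90$ and the rate $(\gamma W)^{-1/3}$ have not been optimized. Our lower bound covers only low-degree polynomials. Finally, the exponent in the running time grows as $\delta\to0$, and we report no experiments. A fast spectral method with the same threshold would be valuable.

## Appendix A. Proofs

An *edge* is a pair $e=(\{i,j\},l)$, and we write $\xi_e=\Sigma_l(i,j)$. Edges on the same two nodes in different layers are distinct. We repeatedly use Lemma 4 of Appendix B, which averages along a path.

**Proof of Lemma 1.** Given the labels, the variables $\bar A_e$ are independent with means $(\gamma/n)\epsilon_l\xi_e$. Each wedge contributes $\epsilon_l^2=1$. Lemma 4 therefore gives
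$$\mathbb E\bar A^c=\epsilon_t(K-1)(\gamma/n)^NR(c).$$
The sum of $R(c)^2$ over $l_1,\dots,l_k$ is $G^{k+1}(t,t)$. Summing over the nodes proves the formula. ∎

**Proof of Lemma 2.** Terms of $F_t$ on disjoint node sets are independent. The product of the means of any two terms is nonnegative. Since $\mathbb E\omega(c)\omega(c')\le2$,
$$\operatorname{Var}F_t\le2\sum_{c,c'\text{ share a node}}\big|R(c)R(c')\,\mathbb E[\bar A^c\bar A^{c'}]\big|. \tag{1}$$
Given the labels, an edge used by one cycle contributes $(\gamma/n)\epsilon_l\xi_e$. An edge used by both contributes
$$(\gamma/n)\big(1-\rho+(1-2\rho)\lambda\epsilon_l\xi_e\big).$$

*Equal edge sets.* Each $c$ has at most $2N$ such partners $c'$, and $R(c')=R(c)$. By Lemma 4, the expectation is at most $K(\gamma/n)^N$. Since $G^{k+1}\preceq\kappa^kG$ and $\Lambda^k\ge n$, these pairs contribute at most
$$2NK\gamma^NG^{k+1}(t,t)\le2NK\Lambda^k\le2NK\Lambda^N/n .$$

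*Different edge sets.* The common nodes and edges form $r\ge1$ disjoint paths, where a single node counts as a path. Specify the length of each path, its positions in the two cycles and its relative direction. This gives at most $(2N^3)^r$ overlap patterns.

Fix a pattern. The union of the cycles splits into at most $3r$ segments with at least one edge: at most $r$ common segments and $r$ private segments in each cycle. If the union has $E\le2N$ edges, it has $E-r$ nodes. Hence there are at most $n^{E-r}$ choices of nodes.

Consider a segment with $m$ edges, in layers $s_1,\dots,s_m$, and average over its inner nodes by Lemma 4.

- For a private segment, the result is at most $K(\gamma/n)^m\prod_{j<m}|R(s_j,s_{j+1})|$ in absolute value. The coefficient of its cycle supplies the same product once more.
- For a common segment, the result is at most $K(\gamma/n)^m$. The two coefficients supply the product twice.

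Bound the coefficient factors at segment endpoints by 1. Every segment then contributes at most
$$K(\gamma/n)^m\prod_{j<m}G(s_j,s_{j+1}).$$

Now sum over layers. Keep only the constraint that adjacent edges of a segment that form a wedge have the same layer. For common segments, use the wedges of $c$. This groups the $m$ edges into $q$ consecutive blocks. All blocks have size two, except possibly the first, the last and the closing edge of the cycle. Thus $q-1\le(m+1)/2$. Apart from the factor $n^{-m}$, the sum for the segment is at most
$$K\gamma^m\,\mathbf 1'G^{q-1}\mathbf 1\le K\gamma^mT\kappa^{(m+1)/2}\le KT^{3/2}\Lambda^{m/2}.$$
The pattern therefore contributes at most $n^{-r}(KT^{3/2})^{3r}\Lambda^N$. Summing over patterns gives
$$\Lambda^N\sum_{r\ge1}\big(2K^3N^3T^{9/2}/n\big)^r\le CN^3T^{9/2}\Lambda^N/n ,$$
since $N=O(\log n)$. Substituting both cases into (1) completes the proof. ∎

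**Proof of Lemma 3.** We have $\eta W\le h\le2\eta W$, $\gamma h\ge\eta^{-2}$ and $\eta\ge T^{-1/3}$.

By Chernoff's bound, with probability $1-o(1)$ every community in every layer has at least $n/(2K)$ nodes, and at most $2c_1n/W$ nodes move between any two consecutive layers. Condition on such labels. Then
$$\|\Sigma_l-\Sigma_t\|_1\le C\eta n^2\qquad\text{whenever }|l-t|\le h. \tag{2}$$

Let $M=M(J,\tau)$ and $x,y\in\{\pm1\}^n$. The variable $x'(M-\mathbb EM)y$ is a sum of independent centered terms bounded by 2, with total variance at most $4\gamma hn$. By Bernstein's inequality, it exceeds $Cn\sqrt{\gamma h}$ with probability at most $e^{-4n}$. A union bound covers all of the at most $4^n2^hT$ choices of $(x,y,\tau,J)$.

Grothendieck's inequality states that $|\langle B,X\rangle|\le2\max_{x,y\in\{\pm1\}^n}x'By$ for every real matrix $B$ and every $X\succeq0$ with unit diagonal. The missing diagonal of $\mathbb EM$ changes $\langle\mathbb EM,X\rangle$ by at most $C\gamma h$ on $\mathcal X$. Hence, uniformly in $J$, $\tau$ and $X\in\mathcal X$,
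$$\Big|\langle M(J,\tau),X\rangle-\frac\gamma n\sum_{l\in J}\tau_l\epsilon_l\langle\Sigma_l,X\rangle\Big|\le C\eta\gamma hn. \tag{3}$$

Let $(\tau,X)$ satisfy the hypothesis, and compare it with $(\epsilon,\Sigma_t)$. Both $\Sigma_l$ and $X$ are positive semidefinite, so $\langle\Sigma_l,X\rangle\ge0$. Therefore (3) gives
$$\sum_{l\in J}\langle\Sigma_l,X\rangle\ge\sum_{l\in J}\tau_l\epsilon_l\langle\Sigma_l,X\rangle\ge\sum_{l\in J}\langle\Sigma_l,\Sigma_t\rangle-C\eta hn^2 .$$
By (2), $\langle\Sigma_t,\Sigma_t-X\rangle\le C\eta n^2$. The entries of $X$ lie in $[-1,K-1]$, and those of $\Sigma_t$ are endpoints of this interval. Entry by entry, it follows that
$$\|X-\Sigma_t\|_1\le\langle\Sigma_t,\Sigma_t-X\rangle\le C\eta n^2 .$$

Let $\bar X$ be the matrix of fitted K-means centers. Since $\Sigma_t$ has $K$ distinct rows, $\|\bar X-X\|_F^2\le2\|\Sigma_t-X\|_F^2$. Thus $\|\bar X-\Sigma_t\|_F^2\le C\eta n^2$.

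Call a node good if its rows in $\bar X$ and $\Sigma_t$ are at distance less than $\sqrt n/2$. All but $C\eta n$ nodes are good, so every community contains a good node. Rows of $\Sigma_t$ from different communities are at distance at least $\sqrt n$. Hence good nodes from different communities have different centers. There are only $K$ centers, so all good nodes are labeled correctly up to a permutation. ∎

**Proof of Theorem 1.** Taking the trace gives $G^{k-1}(t_*,t_*)\ge\kappa^{k-1}/T$. For $t\in J_0$, Assumption 2 gives $R(t,t_*)\ge1-2c_1h/W\ge1/2$ for large $n$. Since $G$ is nonnegative,
$$G^{k+1}(t,t)\ge G(t,t_*)^2\,G^{k-1}(t_*,t_*)\ge\frac{\kappa^{k-1}}{16T}.$$
Lemma 1 now yields
$$(\mathbb EF_t)^2\ge c\Lambda^N\kappa^{-3}T^{-2}\ge c\Lambda^NT^{-5}.$$
By Lemma 2, Chebyshev's inequality and a union bound over $J_0$, Step 2 makes an error with probability at most $CN^3T^{21/2}/n=o(1)$.

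For each window $J$, let $X_J^\circ$ be the solver's output when it is given the true types. Let $t\notin J$ be adjacent to $J$. Given the labels, $X_J^\circ$ is independent of $A_t$. Whenever $\|X_J^\circ-\Sigma_t\|_1\le C\eta n^2$, the conditional mean of $\epsilon_t\langle\bar A_t,X_J^\circ\rangle$ is
$$\frac\gamma n\sum_{i\ne j}\Sigma_t(i,j)X_J^\circ(i,j)\ge\frac{\gamma n}2 ,$$
and its conditional variance is at most $C\gamma n$. The sign is therefore wrong with probability at most $C/(\gamma n)\le CT/n$.

There are at most $2T$ pairs $(J,t)$. By Lemma 3, all these signs are correct with probability $1-o(1)$. On this event, and if Step 2 is correct, induction along the sliding windows gives $\hat\epsilon=\epsilon$ and $X_J=X_J^\circ$ for every $J$. Lemma 3 then bounds $\hat f$. ∎

**Proof of Proposition 1.** In each window, maximize $\langle M(J,\tau),X\rangle$ to within 1, jointly over $\tau\in\{\pm1\}^J$ and $X\in\mathcal X$. Then apply Lemma 3. ∎

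**Proof of Theorem 2.** Fix $t$. Put $x=\Sigma_t(1,2)$, $y_e=\lambda\epsilon_l\xi_e$ and $p_e=\rho(1+y_e)$. Note that $|y_e|\le\lambda_*:=\lambda(K-1)<1$.

*Step 1: a dual certificate.* For an edge set $H$, let
$$y^H=\prod_{e\in H}y_e,\qquad Z_H=\mathbb E\prod_{e\in H}(1+y_e).$$
Let $\mathbb E_H$ denote expectation over labels and types under the probability density $\prod_{e\in H}(1+y_e)/Z_H$. Define numbers $d_H$ recursively by
$$\sum_{H'\subseteq H}d_{H'}\,\mathbb E_{H'}\big[y^{H\setminus H'}\big]=\mathbb E\big[x\,y^H\big], \tag{4}$$
and set
$$g=\sum_{|H|\le D}\frac{d_H}{Z_H}\prod_{e\in H}\frac{A_e-p_e}{1-p_e}.$$

The functions $\phi_H=\prod_{e\in H}(A_e/\rho-1)$ with $|H|\le D$ span the polynomials of degree at most $D$. Conditioning on labels and types shows that $\mathbb E[g\phi_H]$ is the left side of (4) and $\mathbb E[x\phi_H]$ is the right side. Hence $\mathbb E[fx]=\mathbb E[fg]$ for every such polynomial $f$. Since $\mathbb Ex^2=K-1\ge1$, the Cauchy–Schwarz inequality gives $\mathrm{Corr}_D(t)^2\le\mathbb Eg^2$.

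The terms of $g$ are orthogonal. Since $\chi\ge1$, the hypothesis gives $D\gamma\le1$ for large $n$, so $D\rho\to0$ and $(1-2\rho)^{-D}\le2$. Therefore
$$\mathbb Eg^2\le2\sum_{|H|\le D}\rho^{|H|}d_H^2/Z_H. \tag{5}$$

*Step 2: vanishing coefficients.* Call $H$ *admissible* if:

1. it touches both nodes 1 and 2;
2. every other node that it touches has degree at least two;
3. every layer that it uses contains at least two of its edges;
4. no nonempty $H_2\subseteq H$ avoids nodes 1 and 2 while sharing no node and no layer with $H\setminus H_2$.

We show by induction on $|H|$ that $d_H=0$ for all other $H$.

If condition 1 fails, the right side of (4) vanishes, and every subset of $H$ also fails condition 1.

Suppose that condition 2 or 3 fails because of an edge $e$. Averaging over the leaf, or over the type of the layer of $e$, shows that the right side of (4) is zero. The same averaging gives $\mathbb E_{H'}y^{H\setminus H'}=0$ when $e\notin H'$. When $e\in H'\subsetneq H$, we have $d_{H'}=0$ by induction.

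If condition 4 fails, put $H_1=H\setminus H_2$. By induction, proper subsets of $H$ that meet $H_2$ have zero coefficient. By independence and (4) for $H_1$,
$$d_H=\mathbb E[y^{H_2}]\Big(\mathbb E[xy^{H_1}]-\sum_{H'\subseteq H_1}d_{H'}\mathbb E_{H'}[y^{H_1\setminus H'}]\Big)=0 .$$

*Step 3: size of the remaining coefficients.* Let $H$ be admissible. Its *junctions* are the nodes 1 and 2 and all nodes of degree at least three. Its other nodes are *inner*. Cutting at the junctions splits $H$ into $u$ *strands*. Each is a path between junctions, possibly with equal ends, or a cycle of inner nodes.

For an inner node $v$, let $R_v$ be $R$ evaluated at the layers of its two edges. Put
$$w(H)=\lambda^{|H|}\prod_{v\text{ inner}}|R_v| .$$
By Lemma 4, averaging $\prod_e(1+y_e)$ over the inner nodes of one strand gives at least $1-\lambda_*$. Hence $Z_H\ge(1-\lambda_*)^u$.

Unrolling (4) expresses $d_H$ as a signed sum over chains $H_0\subsetneq\dots\subsetneq H_j=H$ of admissible sets, with terms
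$$\mathbb E[xy^{H_0}]\prod_{i=1}^j\mathbb E_{H_{i-1}}\big[y^{H_i\setminus H_{i-1}}\big].$$
By condition 2, each $H_i$ is a union of strands of $H$. Thus there are at most $u^u$ chains.

The inner nodes of the strands in $H_i\setminus H_{i-1}$ do not occur in $H_{i-1}$. Under $\mathbb E_{H_{i-1}}$ they therefore keep their original independent laws. Lemma 4 bounds each term by $K^{u+1}w(H)$, so $|d_H|\le K(Ku)^uw(H)$. Substituting into (5),
$$\mathbb Eg^2\le C\sum_{\substack{H\text{ admissible}\\|H|\le D}}(CD^2)^{u}\,(\gamma/n)^{|H|}\prod_{v\text{ inner}}R_v^2. \tag{6}$$

*Step 4: summing out the wedges.* Let $r$ be $|H|$ minus the number of nodes of $H$ other than 1 and 2. Then
$$2r=\deg(1)+\deg(2)+\sum_{v\ne1,2}(\deg(v)-2).$$
So $r\ge1$, and the degrees of the junctions sum to at most $6r$. Divide the layers used by $H$ into three classes.

- A layer is *anchored* if one of its edges touches a junction. There are at most $6r$ anchored layers.
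- A layer is a *wedge layer* if it is not anchored and consists of exactly two adjacent edges.
- All other layers are *free*.

No strand consists only of wedge layers. Indeed, a strand between junctions ends in anchored layers, and a cycle of wedge layers would violate condition 4.

Contract all edges of wedge layers. The result is the *skeleton*, a multigraph with $m\ge u$ edges and possibly with loops, whose edges are partitioned into layers. It has the same value of $r$. Each of its inner nodes stands for a run of $j\ge0$ wedges. Ignoring the names of the layers and of the nodes other than 1 and 2, the number of skeletons with $m\le D$ edges is at most
$$(2m+2)^{2m}m^m\le(16D^3)^m .$$

Fix such a skeleton. Choosing the nodes of $H$ turns $(\gamma/n)^{|H|}$ into at most $n^{-r}\gamma^{|H|}$. Summing over the length and layers of a run between layers $s$ and $s'$ gives at most $\Gamma(s,s')$, where
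$$\Gamma=\sum_{j\ge0}\gamma^{2j}G^{j+1}=(I-\gamma^2G)^{-1}G .$$
Put $P=L/\delta$ and $\zeta=\gamma^2\chi/\delta^2$. Then $\gamma^2\le\zeta\le1$ for large $n$, and
$$\gamma^2\sum_{s'}\Gamma(s,s')\le P,\qquad\gamma^2\sum_{s'}\Gamma(s,s')^2\le\zeta,\qquad0\le\Gamma(s,s')-G(s,s')\le\zeta. \tag{7}$$
The first bound follows from Assumption 3. The second follows from $\|(I-\gamma^2G)^{-1}\|\le1/\delta$. The third follows from $\Gamma-G=\gamma^2G\Gamma$ and Cauchy–Schwarz. In particular, all entries of $\Gamma$ are at most 2.

*Step 5: summing out the other layers.* Form a graph whose vertices are the layers of the skeleton. Each inner node of the skeleton gives a *link* between the layers of its two edge ends, with weight $\Gamma$. A free layer with $q$ edges has degree $2q$ in this graph.

If a free layer with two edges carries a loop, the corresponding run has $j\ge1$. Otherwise the layer would be a wedge layer, or $H$ would contain an edge from a node to itself. By (7), such a loop has weight at most $\zeta$.

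By condition 4, every component of this graph contains an anchored layer. Order the layers with the anchored ones first, and so that each free layer has a link to an earlier layer. Assign each link to its later endpoint. Now sum over the names of the layers from last to first, dropping the requirement that they be distinct. By (7), a layer with $q$ edges, together with its factor $\gamma^q$ and its assigned links, contributes at most the following.

| Layer | Bound |
|---|---|
| Anchored | $T4^q\gamma^q\le T4^q\zeta^{q/2}$ |
| Free, $q\ge3$ | $P4^q\gamma^{q-2}\le P4^q\zeta^{q/6}$ |
| Free, $q=2$, with a loop or at least two links to earlier layers | $P4^q\zeta$ |
| Free, $q=2$, otherwise (*neutral*) | $P$ |

Let $m_0$ be the number of neutral layers, and let $m_1$ be the number of edges in the remaining layers. Each neutral layer has one link to an earlier layer and three links to later layers. Counting the latter at their later endpoints gives $3m_0\le m_0+2m_1$. Hence $m=2m_0+m_1\le3m_1$.

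The product of all the bounds is therefore at most
$$T^{6r}(4P)^m\zeta^{m_1/6}\le T^{6r}(4P)^m\zeta^{m/18}.$$
Since $r\ge1$ and $T^6\le n$, we have $(T^6/n)^r\le T^6/n$. Thus (6) becomes
$$\mathbb Eg^2\le\frac{CT^6}{n}\sum_{m\ge1}\big(CD^5\zeta^{1/18}\big)^m .$$
The sum tends to zero because $D^{90}\zeta\to0$. All bounds are uniform in $t$. ∎

**Proof of Corollary 1.** The positive statements are Theorem 1 and Proposition 1. If $\gamma^2\kappa\le1-\delta$, then $\gamma^2\bar\kappa\le1-\delta/2$ for large $n$, and $\gamma^2\chi\le n^{-c}$. Apply Theorem 2 with $D=n^{c/100}$. ∎

**Proof of Corollary 2.** Assumption 2 holds with $c_1=\alpha$.

(a) Sufficiency is Proposition 1. Conversely, suppose that $\gamma W$ is bounded along a subsequence, and fix $t$. Reveal the types, the paths of all nodes other than 1, the renewal times of node 1, and its labels outside the sojourn containing $t$. Its label during that sojourn is still uniform.

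With probability at least $c$, this sojourn has length at most $W$. Whatever the labels, node 1 then has no edge during the sojourn with probability at least $(1-2\rho)^{n(W+1)}\ge c$. On this event, the likelihoods of its $K$ possible labels differ by bounded factors. Hence every predictor of $\mathbb 1\{\ell_t(1)=\ell_t(2)\}$ errs with probability bounded away from zero. The same holds for every pair of nodes. Tracking would make the average error over pairs tend to zero, so it is impossible.

(b) The entries of $G$ with $|s-t|\le W$ are at least $4^{-\alpha}$, so $\kappa\ge cW$. Theorem 1 applies when $\gamma\ge CW^{-1/2}$. The row sums of $G$ are at most $\bar\kappa=CW\log n$, and $\chi\le\bar\kappa$. If $\gamma\le W^{-1/2-\delta}$, then $\gamma^2\bar\kappa=n^{-\Omega(1)}$, and Theorem 2 applies.

(c) Put $g_0=(W/T)^{2\alpha}$. All entries of $G$ are at least $g_0/2$. For $0<\beta\le1$,
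$$\sum_{t:\,|s-t|\le\beta T}G(s,t)\le1+C\beta^{1-2\alpha}Tg_0 .$$
Taking $\beta=1$ shows that $\kappa\asymp Tg_0$. Now fix $\beta$ so small that the right side is at most $\kappa/2$ for large $n$. The entries with $|s-t|>\beta T$ are at most $\beta^{-2\alpha}g_0$. The positive leading eigenvector $v$ of $G$ thus satisfies
$$\tfrac12\kappa v_{\max}\le\beta^{-2\alpha}g_0\|v\|_1,\qquad\kappa v_{\min}\ge\tfrac12g_0\|v\|_1 .$$
Since $G^j\mathbf 1\le\kappa^jv/v_{\min}$ entrywise, Assumption 3 holds with $\bar\kappa=\kappa$ and $L=4\beta^{-2\alpha}$.

Choose $\alpha'$ with $\alpha<\alpha'<\min(2\alpha,1/2)$. Then $G(s,t)^2\le(1+|s-t|/W)^{-2\alpha'}$, so
$$\chi/\kappa\le C(T/W)^{-2(\alpha'-\alpha)}=n^{-\Omega(1)}.$$
Theorem 2 gives the hardness statement. Finally, $\kappa\asymp W^{1+(a-1)(1-2\alpha)}=o(W^2)$. Hence $\gamma^2\kappa\ge1+\delta$ implies $\gamma W\to\infty$, and Theorem 1 applies.

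(d) The same estimate of $\kappa$ now gives $\kappa\ge cW^2$. Thus $\gamma W\to\infty$ implies $\gamma^2\kappa\to\infty$. Combine Theorem 1 with part (a). ∎

**Proof of Corollary 3.** Here $R(s,t)=\pi+(1-\pi)e^{-|s-t|/W}$, so
$$\pi^2\le G(s,t)\le\pi^2+3e^{-|s-t|/W}.$$
Every row sum of $G$, and hence $\kappa$, lies between $\pi^2T$ and $\pi^2T+CW$. Also $\chi\le C(\pi^4T+W)\le Cn^{-c}\kappa$. Apply Corollary 1 with $L=1$. ∎

## Appendix B. One useful lemma

Choose $u_1,\dots,u_K\in\mathbb R^{K-1}$ with $\langle u_a,u_b\rangle=K\mathbb 1\{a=b\}-1$, and put $\sigma_l(i)=u_{\ell_l(i)}$. Then $\Sigma_l(i,j)=\langle\sigma_l(i),\sigma_l(j)\rangle$.

**Lemma 4.** We have $\mathbb E\sigma_s(i)=0$ and $\mathbb E\sigma_s(i)\sigma_t(i)'=R(s,t)I$.

Let $v_0,\dots,v_m$ be a path whose $j$-th edge $e_j$ lies in layer $l_j$. Its nodes are distinct, except that $v_0=v_m$ is allowed. For any numbers $a_j,b_j$, the average of $\prod_j(a_j+b_j\xi_{e_j})$ over the labels of $v_1,\dots,v_{m-1}$ equals
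$$\prod_ja_j+\Big(\prod_jb_j\Big)\Big(\prod_{j<m}R(l_j,l_{j+1})\Big)\langle\sigma_{l_1}(v_0),\sigma_{l_m}(v_m)\rangle .$$
The inner product has absolute value at most $K-1$. If $v_0=v_m$ and this node is also averaged, it becomes $(K-1)R(l_m,l_1)$.

**Proof.** We have $\sum_au_a=0$ and $\sum_au_au_a'=KI$. By label symmetry, each label is uniform, so the mean is zero. Let $p=\mathbb P(\ell_s(i)=\ell_t(i))$. Symmetry also gives
$$\mathbb E\sigma_s(i)\sigma_t(i)'=\frac pK\sum_au_au_a'+\frac{1-p}{K(K-1)}\sum_{a\ne b}u_au_b'=\frac{Kp-1}{K-1}\,I .$$
Now expand the product over the path. A nonempty proper subset of its edges meets some inner node exactly once, so the corresponding term has mean zero. The full set is evaluated by applying the covariance identity at each inner node. Taking the trace of that identity gives the last statement. ∎
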